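# The price of feedback for convex problems with linear coupling constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributed augmented Lagrangian method of Colombo and Sagratella needs no bound on the optimal multipliers and adjusts its penalty through a yes/no test on the constraint violation. We determine what such tests are worth. We assume known bounds on the smoothness constant, the constraint matrix, the distance to a solution, and the increase in optimal value caused by the coupling constraints. We consider first-order methods whose coefficients are fixed in advance, except for tests with $J$ possible outcomes in total. For every fixed $J$, the best such method needs $\Theta(\varepsilon^{-1-1/\ell_J})$ constraint evaluations to bring objective excess and constraint violation below $\varepsilon$. Here $\ell_J=2,\frac{10}{3},\frac{94}{21},\frac{194}{35},\dots$ is an explicit sequence with $J+1\le \ell_J<J+2$. The optimal exponent is thus $3/2$ without tests and $13/10$ with one binary test. The lower bound allows arbitrary tests and momentum. It uses quadratic programs over a box that depends on the method, and whose diameter is bounded if the method satisfies a stability condition. The upper bound is attained by a stable method with one gradient projection step per iteration.

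**Keywords** Lower complexity bounds · Lagrangian methods · Distributed algorithms · Adaptive penalty parameters

## 1 Introduction

Optimization problems shared among several processes often have private constraints for each process and linear constraints involving all of them. Penalty and Lagrangian methods are natural in this setting, because they only project onto the private sets. Every evaluation of the coupling constraints requires communication, so the number of these evaluations is a basic measure of cost.

Colombo and Sagratella [5] proposed a method of this kind with one gradient projection step per iteration. They prove convergence to approximate solutions, without a rate. Two features of their result motivate this work. Its accuracy depends on the range of the objective function and not on optimal multipliers, which may be huge or may not exist. Moreover, its penalty parameter is steered by a binary test on the constraint violation. We ask how fast a method with such a multiplier-free guarantee can be, and whether it needs the tests.

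Complexity bounds of order $\varepsilon^{-1}$ for Lagrangian methods are well known, with constants that depend on an optimal multiplier, see e.g. [12]. Without multipliers, an accelerated quadratic penalty method with predetermined parameters achieves order $\varepsilon^{-3/2}$ [9]. Level-set methods [1] adapt to observed function values, and the one in [13] achieves order $\varepsilon^{-1}$, up to a logarithm, on sets of bounded diameter. The lower bounds of [10,11] on the constraint violation give order $\varepsilon^{-1}$. These results leave open whether the exponent $3/2$ can be improved by a better choice of fixed coefficients. In unconstrained smooth convex minimization, fixed coefficients are enough for exact worst-case optimality [6,7].

We show that here they are not enough, and we find the exact exponent for every fixed amount of feedback. On the problem class of Section 2, methods that can follow one of $J$ predetermined schedules have complexity $\Theta(\varepsilon^{-1-1/\ell_J})$. With zero, one and two binary tests the exponents are
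$$\frac32,\qquad \frac{13}{10},\qquad \frac{229}{194}.$$
To come within a polylogarithmic factor of $\varepsilon^{-1}$, a total of $(1+o(1))\log_2\log(1/\varepsilon)$ binary tests is necessary and sufficient. The class has no bound on the diameter of the private sets. For methods satisfying a stability condition, the lower bound persists with bounded diameter. It does not cover real-valued feedback, such as exact line searches or multiplier clipping.

Representing iterates by polynomials is a classical approach to lower bounds [10], developed for methods with predetermined coefficients in [2]. Our upper bound starts from a standard ergodic estimate for the linearized augmented Lagrangian method [12]. Selecting a penalty through the residual is reminiscent of the discrepancy principle [8], and bisection on a logarithmic parameter grid is used in [4]. To our knowledge, the lower bound, the exponents $\ell_J$ and the weighting scheme that attains them are new.

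Section 2 defines the problems and the methods. Section 3 presents the algorithm and states Theorems 1 and 2. Section 4 collects three technical propositions, and Section 5 proves the theorems. Section 6 gives a distributed variant with $O(\varepsilon^{-1}\log\log(1/\varepsilon))$ iterations, and Section 7 lists open questions.

## 2 Motivation

We consider the problem
$$
\text{minimize } f(x)\quad \text{s.t.}\quad h(x)\triangleq Ax-b=0,\quad x\in X, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ is convex, $A\in\mathbb R^{m\times n}$, and $X=\prod_{\nu=1}^N X_\nu$ is convex and compact. We assume that (1) is feasible, denote its optimal value by $f^\star$, and set $f^{min}\triangleq\min_X f$.

The method of [5] performs the iteration
$$
x^{k+1}=\mathscr P_X\big[x^k-\alpha_k\big(\nabla f(x^k)+A^T(\mu^k+\rho_k h(x^k))\big)\big], \tag{2}
$$
with $\|\mu^k\|_\infty\le\widehat\mu$ and $\alpha_k\rho_k\|A\|^2\le1$. The penalty $\rho_k$ is raised, up to a cap $\widehat\rho$, whenever $\|h(x^{k+1})\|>\tau\|h(x^k)\|$. Its limit points have objective value at most $f^\star$, and their violation is bounded in terms of $\widehat\mu$, $\widehat\rho$ and $\max_Xf-f^{min}$. In the proof, $\max_X f$ serves only to bound the value at a feasible point, so it can be replaced by $f^\star$.

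Accordingly, for $L\ge1$, let $\mathcal F_L$ be the class of problems (1), in all dimensions, such that $\nabla f$ is $L$-Lipschitz, $0\in X$, and
$$
\|A\|\le1,\qquad \|x^\star\|\le1\ \text{ for some solution }x^\star,\qquad f^\star-f^{min}\le1 .
$$
Other values of these three bounds reduce to these by scaling. Given $\eta,\varepsilon\in(0,1]$, an *$(\eta,\varepsilon)$-solution* is a point such that
$$
x\in X,\qquad f(x)-f^\star\le\eta,\qquad \|h(x)\|\le\varepsilon .
$$
As in [5], objective values below $f^\star$ are accepted. We first observe that bounded multipliers make (2) slow, whatever tests are used.

**Example 1** Let $\varepsilon\le\frac12$, $X=[0,1]^2$, $f(x)=x_1$ and $h(x)=(2\varepsilon(x_1-1),\,x_2)$. This problem belongs to $\mathcal F_1$ and has $\|A\|=1$. If $\widehat\mu\le1/(2\varepsilon)$, then $1+2\varepsilon\mu_1^k\ge0$, and (2) gives $x_1^{k+1}\le x_1^k+4\varepsilon^2$. The condition $\|h(x)\|\le\varepsilon$ requires $x_1\ge\frac12$. Starting from the origin, at least $1/(8\varepsilon^2)$ iterations are needed. □

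We therefore allow unbounded multipliers, together with arbitrary stepsizes and momentum.

**Definition 1** A *schedule* is a finite list of instructions. It starts from the zero vectors of $\mathbb R^n$ and $\mathbb R^m$, and each instruction creates one of the following vectors from earlier ones:

(i) a linear combination with prescribed real coefficients;

(ii) $\nabla f(x)$ or $A^T\mu$;

(iii) $\mathscr P_X[x]$, or $\arg\min_{y\in X}\{tf(y)+\frac12\|y-x\|^2\}$ with prescribed $t>0$;

(iv) $h(x)$.

An instruction of type (iv) is called a *round*. The output is a designated vector of $\mathbb R^n$.

**Definition 2** A *method with $J$ outcomes and $K\ge1$ rounds* is a finite rooted tree with at most $J$ leaves. Its edges carry instructions, and every path from the root to a leaf is a schedule with at most $K$ rounds. At each branching node a *test*, which may be any function of the problem, selects the branch. The tree may depend on $L,\eta,\varepsilon$, but not on the problem.

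A method that makes at most $B$ binary tests in each execution has at most $2^B$ outcomes. A predetermined iteration that may stop at one of $J$ checkpoints has $J$ outcomes. The next example shows why tests help.

**Example 2** For $0<p\le\frac23$, $0\le q\le\frac12$ and $d>0$, the *cell* $(p,q,d)$ is the problem
$$
\text{minimize } \tfrac12(u-d)^2\quad\text{s.t.}\quad pu-qv=0,\qquad (u,v)\in\mathbb R^2 .
$$
If $q>0$, the cell is *open*. Its solution is $(d,pd/q)$, its optimal value is $0$, and its *size* $s$ is the norm of the solution. If $q=0$, the cell is *closed*. Then $(0,0)$ is a solution, the optimal value is $d^2/2$, and the size is $s=d$.

On an open cell, the objective tolerance forces $u$ to be close to $d$. On a closed cell, the feasibility tolerance forces $u$ to be close to $0$. A schedule responds linearly to $d$, and it needs many rounds to distinguish $q=0$ from small $q>0$. A test can notice that $d$ is too large for a cell with small $q>0$ to have its solution in the unit ball. □

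**Definition 3** Let $C\ge1$. A method is *$C$-stable* if, when any of its schedules is executed on a cell of size $s$ with $X=\mathbb R^2$, all points returned by instructions of type (iii) have norm at most $Cs$.

## 3 A gradient projection method with few tests and its optimality

Define recursively, for $r=1,2,\dots$,
$$
\ell_r\triangleq2+\max_{1\le k\le r}S_{r,k},\qquad S_{r,k}\triangleq\frac1{2^k-1}\sum_{t=1}^{k-1}2^{k-t}\ell_{r-t}, \tag{3}
$$
and let $k_r$ be the smallest maximizer. The first values are $\ell_1=2$, $\ell_2=\frac{10}3$, $\ell_3=\frac{94}{21}$ and $\ell_4=\frac{194}{35}$. We show below that $r+1\le\ell_r<r+2$. Our main result is the following lower bound.

**Theorem 1** *Let $L\ge1$ and $\varepsilon^2\le\eta\le27^{-\ell_J}$. If a method has $J$ outcomes and*
$$
K\le\frac{\eta^{-1/\ell_J}}{576\sqrt J\,\varepsilon} \tag{4}
$$
*rounds, then there is a quadratic program in $\mathcal F_L$, over a box $X$ and with at most $2J$ variables, on which none of its schedules returns an $(\eta,\varepsilon)$-solution. If the method is $C$-stable, the program can be chosen with $\operatorname{diam}X\le3C$ and $\max_Xf-f^{min}\le2C^2$.*

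To attain this bound we use iteration (2), with a constant penalty and the classical multiplier update.

**Algorithm 1: Run with a constant penalty**

Data: $\rho>0$, an integer $M\ge1$, $\alpha=1/(L+\rho)$, $x^0=0$, $\mu^0=0$.

1. For $k=0,\dots,M-1$, compute
$$x^{k+1}=\mathscr P_X\big[x^k-\alpha\big(\nabla f(x^k)+A^T(\mu^k+\rho h(x^k))\big)\big],\qquad \mu^{k+1}=\mu^k+\rho h(x^{k+1}).$$
2. Return $z=\frac1M\sum_{k=1}^Mx^k$.

We mix the outputs of $J$ runs, with weights determined by the numbers
$$
e_{r,1}\triangleq0,\qquad e_{r,k+1}\triangleq2e_{r,k}+2-\ell_r+\ell_{r-k}\qquad(1\le k<r). \tag{5}
$$

**Algorithm 2: Gradient projection method with $J$ outcomes**

Data: $T=2\eta^{-1/\ell_J}$ and $M=\lceil\max\{L/\eta,\ 2JT/\varepsilon\}\rceil$.

1. For $j=1,\dots,J$, let $z_j$ be the output of Algorithm 1 with $\rho=2MT^{-\ell_j}$.
2. For $i=1,\dots,J$, set
$$
y_i=\frac{\sum_{j=1}^Jw_{ij}z_j}{\sum_{j=1}^Jw_{ij}},\qquad
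w_{ij}=\begin{cases}T^{-e_{j,\,j-i+1}},&1\le j-i+1\le k_j,\\0,&\text{otherwise.}\end{cases}
$$
3. Set $i=1$ and $i'=J+1$. While $i'>i+1$, let $c=\lfloor(i+i')/2\rfloor$; set $i=c$ if $\|h(y_c)\|\le\varepsilon$, and $i'=c$ otherwise.
4. Return $y_i$.

**Theorem 2** *Let $L\ge1$ and $\eta,\varepsilon\in(0,1]$. Algorithm 2 returns an $(\eta,\varepsilon)$-solution of every problem in $\mathcal F_L$. It is a $3$-stable method with $J$ outcomes, makes at most $\lceil\log_2J\rceil$ binary tests, and uses*
$$
JM+1=O\Big(\frac{JL}\eta+\frac{J^2\eta^{-1/\ell_J}}\varepsilon\Big)
$$
*rounds.*

**Corollary 1** *Fix $L\ge1$, let $\varepsilon\to0$, and consider methods as in Definition 2 that return an $(\varepsilon,\varepsilon)$-solution of every problem in $\mathcal F_L$.*

1. *For fixed $J$, the least number of rounds with $J$ outcomes is $\Theta(\varepsilon^{-1-1/\ell_J})$. For a fixed number $B$ of binary tests, the same holds with $J=2^B$.*
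2. *For fixed $c\ge3$, the least number of binary tests that permits at most $\varepsilon^{-1}\log^c(1/\varepsilon)$ rounds is $(1+o(1))\log_2\log(1/\varepsilon)$.*

The proofs are in Section 5. The following case illustrates the role of the weights.

**Example 3** For $J=2$, the point $z_1$ comes from a strong penalty and is always nearly feasible. The point $z_2$ comes from a weak penalty and always meets the objective tolerance. Algorithm 2 returns $z_2$ if $\|h(z_2)\|\le\varepsilon$, and otherwise
$$y_1=\frac{z_1+T^{-2/3}z_2}{1+T^{-2/3}}.$$
In the second case the large violation of $z_2$ certifies a low objective value. The weight $T^{-2/3}$ is large enough to compensate for the objective error of $z_1$, and small enough to preserve near feasibility. □

## 4 Technical results

We begin with the sequences (3) and (5). In the second assertion below, the inequality is used for the lower bound and the equality for the upper bound.

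**Proposition 1** *For every $r\ge1$:*

1. $\ell_{r+1}>\ell_r+1$, *and hence* $\ell_r\ge r+1$;
2. $2+2e_{r,k}\le\ell_r$ *for $1\le k\le r$, with equality for $k=k_r$;*
3. $e_{r,k}\ge0$ *for $1\le k\le k_r$.*

*Proof* For $k=k_r$ we have $S_{r,k}=\ell_r-2$, so
$$
(2^{k+1}-1)S_{r+1,k+1}=2^k\ell_r+(2^k-1)S_{r,k}=(2^{k+1}-1)(\ell_r-1)+1 .
$$
Thus $\ell_{r+1}\ge2+S_{r+1,k+1}>\ell_r+1$.

Solving (5) gives $e_{r,k}=\sum_{t=1}^{k-1}2^{k-1-t}(2-\ell_r+\ell_{r-t})$. Therefore
$$
2+2e_{r,k}-\ell_r=(2^k-1)(2+S_{r,k}-\ell_r),
$$
and the second assertion follows from (3).

For $2\le k<r$, the first assertion gives $\ell_r-\ell_{r-k}\ge2$, so $e_{r,k+1}\le2e_{r,k}$. A negative term with index $2\le k\le k_r$ would then force $e_{r,k_r}<0$. This is impossible, since $e_{r,k_r}=\ell_r/2-1\ge0$. □

The bound $\ell_r<r+2$ is proved in Appendix A. Next we describe how a schedule acts on a cell. We use Markov's inequality [3, Section 5.1]: a real polynomial $P$ of degree at most $K$ satisfies $\max|P'|\le(2K^2/\delta)\max|P|$ on any compact interval of length $\delta$.

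**Proposition 2** *Fix $p$ and a schedule with at most $K$ rounds. On the cell $(p,q,d)$ with $X=\mathbb R^2$, the first coordinate of the output is $W(q^2)d$, where $W$ is a polynomial of degree at most $K$ that does not depend on $q$ or $d$. If $|W(0)|\le\frac12$ and $\overline K\ge\max\{K,1\}$, then*
$$|1-W(q^2)|\ge\tfrac14\quad\text{for some }q\in\Big[\frac1{4\overline K},\frac12\Big].$$

*Proof* We claim that after $k$ rounds all primal vectors have the form $d\,(U(q^2),qV(q^2))$ and all dual vectors have the form $d\,Y(q^2)$, with polynomials satisfying $\deg U\le k$ and $\deg V,\deg Y\le k-1$. A negative degree means the zero polynomial.

Linear combinations and projections preserve this form. A gradient replaces $(U,V)$ by $(U-1,0)$, and a proximal step replaces it by $((U+t)/(1+t),V)$. Multiplication by $A^T$ gives $(U,V)=(pY,-Y)$. A new round gives $Y(\zeta)=pU(\zeta)-\zeta V(\zeta)$, of degree at most $k$. This proves the claim and the first assertion.

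Let $P=1-W$, and let $|P|$ attain its maximum $\overline P$ over $[0,\frac14]$ at $\zeta^*$. Then $\overline P\ge|P(0)|\ge\frac12$. Put $\zeta_0=1/(16\overline K^2)$. If $\zeta^*\ge\zeta_0$, take $q^2=\zeta^*$. Otherwise Markov's inequality gives
$$|P(\zeta_0)|\ge\overline P-8K^2\overline P\zeta_0\ge\overline P/2\ge\tfrac14,$$
and we take $q^2=\zeta_0$. □

The last proposition contains the standard estimate for Algorithm 1, in a form that involves no optimal multiplier.

**Proposition 3** *Let $0<\sigma\le1$, $M\ge L/\eta$ and $\rho=2M\sigma$. On a problem in $\mathcal F_L$, the output $z\in X$ of Algorithm 1 and the number $\xi\triangleq M\|h(z)\|$ satisfy*
$$
f(z)-f^\star\le\frac\eta2+\sigma(1-\xi^2),\qquad \xi^2\le\frac3\sigma. \tag{6}
$$
*Moreover, Algorithm 1 is $3$-stable.*

*Proof* Let $H=(L+\rho)I-\rho A^TA\succeq LI$ and $\delta^k=x^{k+1}-x^k$. Since $\mu^k+\rho h(x^k)=\mu^{k+1}-\rho A\delta^k$, the optimality condition of the projection gives
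$$
\big(\nabla f(x^k)+A^T\mu^{k+1}+H\delta^k\big)^T(x^{k+1}-x^\star)\le0 .
$$
By convexity and smoothness,
$$f(x^{k+1})-f^\star\le\nabla f(x^k)^T(x^{k+1}-x^\star)+\tfrac L2\|\delta^k\|^2.$$
We combine these inequalities, use $A(x^{k+1}-x^\star)=(\mu^{k+1}-\mu^k)/\rho$, and complete the squares. Since $\|\delta^k\|_H^2\ge L\|\delta^k\|^2$, we obtain
$$
f(x^{k+1})-f^\star\le E_k-E_{k+1},\qquad E_k\triangleq\frac12\|x^k-x^\star\|_H^2+\frac{\|\mu^k\|^2}{2\rho}. \tag{7}
$$
Now $E_0\le(L+\rho)/2$, while $\mu^M=\rho Mh(z)$ gives $E_M\ge\rho\xi^2/2$. Summing (7) and using convexity yields
$$f(z)-f^\star\le\frac L{2M}+\frac{\rho}{2M}(1-\xi^2).$$
This implies the first inequality in (6). The second follows from $f(z)-f^\star\ge-1$.

For stability, note that (7) also holds for $X=\mathbb R^2$ and for any initial multiplier. On an open cell $f\ge f^\star$, so $E_k\le E_0$. Since $\|A\|^2=p^2+q^2\le\frac34$, we have $\frac14(L+\rho)I\preceq H\preceq(L+\rho)I$. Hence $\|x^k-x^\star\|\le2s$ and $\|x^k\|\le3s$.

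On a closed cell $v^k=0$ for all $k$. Put $\lambda^k=\mu^k-d/p$. The pairs $(x^k,\lambda^k)$ obey the same recursion with objective $u^2/2$, for which $x^0=0$ is both a solution and an unconstrained minimizer. Thus (7) gives $|\lambda^k|\le|\lambda^0|=d/p$. Since $\alpha(1+\rho p^2)\le1$,
$$
|u^{k+1}|=|(1-\alpha-\alpha\rho p^2)u^k-\alpha p\lambda^k|\le(1-\alpha)|u^k|+\alpha d .
$$
By induction $\|x^k\|=|u^k|\le d=s$. □

## 5 Proofs of Theorems 1 and 2

*Proof of Theorem 1* By repeating schedules, we may assume that there are exactly $J$ of them. Set
$$
T=\frac{\eta^{-1/\ell_J}}9\ge3,\qquad \overline K=\frac T{64\sqrt J\,\varepsilon},\qquad \eta_r=\frac{T^{-\ell_r}}{64J}\quad(1\le r\le J).
$$
Assumption (4) says that $K\le\overline K$. Since $9^{\ell_J}\ge9^{J+1}>64J$, we have $\eta_r\ge\eta_J>\eta$.

The hard problem is a direct sum of cells: each cell has its own two variables and its own constraint, and the objectives are added. For now, $X$ is the whole space. A schedule then acts separately on each cell, and its *excess* $f(x)-f^\star$ is the sum of its excesses on the cells.

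*Claim. For any $r$ of the schedules, $1\le r\le J$, there is a direct sum of at most $r$ cells, each of size $s\le J^{-1/2}$, on which each of these schedules either violates some constraint by more than $\varepsilon$ or has excess at least $\eta_r$.*

We use strong induction on $r$. The argument for $r=1$ makes no use of the induction hypothesis. Let
$$p=\frac{2\varepsilon}{T\sqrt{\eta_r}}.$$
Then $p\le\frac23$, because $\eta_r>\eta\ge\varepsilon^2$. Let $W_1,\dots,W_r$ be the polynomials of Proposition 2 for this $p$, numbered so that $g_j\triangleq|W_j(0)|$ satisfies $g_1\ge\dots\ge g_r$. Define the thresholds $\gamma_k=\frac12T^{-e_{r,k}}$, so that $\gamma_1=\frac12$.

*Case 1: $g_1\le\frac12$.* For each $j$, Proposition 2 gives $q_j\in[1/(4\overline K),\frac12]$ with $|1-W_j(q_j^2)|\ge\frac14$. Take the $r$ open cells $(p,q_j,d)$ with $d=\sqrt{32\eta_r}$. Their sizes are at most $J^{-1/2}$, since
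$$
d^2\le\frac1{2J},\qquad \frac{pd}{q_j}\le4\overline Kpd=\frac1{\sqrt{2J}} .
$$
Every excess on an open cell is nonnegative, and schedule $j$ has excess at least $d^2/32=\eta_r$ on cell $j$. This proves the claim in Case 1.

*Case 2: $g_1>\frac12$.* Let $k$ be the largest index with $g_k>\gamma_k$. Take the closed cell $(p,0,d)$ with
$$
d=\frac\varepsilon{p\gamma_k}=T^{1+e_{r,k}}\sqrt{\eta_r}.
$$
By Proposition 1,
$$d^2=\frac{T^{2+2e_{r,k}-\ell_r}}{64J}\le\frac1J.$$
Each schedule $j\le k$ violates the constraint of this cell by $pg_jd>p\gamma_kd=\varepsilon$. If $k=r$, we are done.

Otherwise, every $j>k$ satisfies $g_j\le g_{k+1}\le\gamma_{k+1}$. By (5), its excess on the closed cell is
$$
\frac{d^2}2\big(W_j(0)^2-2W_j(0)\big)\ge-d^2\gamma_{k+1}
=-\frac{T^{2+2e_{r,k}-\ell_r-e_{r,k+1}}}{128J}=-\frac{\eta_{r-k}}2 .
$$
Append the at most $r-k$ cells that the induction hypothesis provides for the schedules $j>k$. The total number of cells is at most $r$. Each of these schedules now either violates some constraint by more than $\varepsilon$, or has total excess at least $\eta_{r-k}/2$. Finally, $\eta_{r-k}/2\ge\eta_r$, because $T\ge3$ and $\ell_r\ge\ell_{r-k}+1$. The claim is proved.

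Apply the claim with $r=J$, and let $s_i$ be the sizes of the resulting cells, so that $\sum_is_i^2\le1$. Choose $C\ge1$ such that, for every $i$ and every schedule, all points returned on cell $i$ by instructions of type (iii) have norm at most $Cs_i$. There are finitely many such points, so $C$ exists. For a stable method, we take its stability constant. Set
$$X=\prod_i[-Cs_i,Cs_i]^2.$$
The unconstrained result of every instruction of type (iii) lies in $X$. Hence all schedules generate the same vectors with this $X$ as with the whole space.

The box contains the solutions of the cells given in Example 2, so the optimal value is unchanged and some solution has $\|x^\star\|^2\le\sum_is_i^2\le1$. Moreover, $\nabla f$ is $1$-Lipschitz, $\|A\|\le1$, and $f^\star-f^{min}\le\frac12\sum_is_i^2\le\frac12$. The problem therefore belongs to $\mathcal F_L$. Since $\eta_J>\eta$, no schedule returns an $(\eta,\varepsilon)$-solution. Lastly,
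$$\operatorname{diam}X\le2\sqrt2\,C\le3C,\qquad \max_Xf-f^{min}\le\tfrac12(C+1)^2\le2C^2.\qquad\square$$

*Proof of Theorem 2* Here $T\ge2$ and $M$ are as in Algorithm 2. Let $\xi_j=M\|h(z_j)\|$. By Proposition 1, $0\le w_{ij}\le1$ and $w_{ii}=1$. Convexity and (6), with $\sigma=T^{-\ell_j}$, give
$$
f(y_i)-f^\star\le\frac\eta2+\frac{\sum_jw_{ij}T^{-\ell_j}(1-\xi_j^2)}{\sum_jw_{ij}} . \tag{8}
$$
We show that
$$
\|h(y_i)\|>\varepsilon\quad\Longrightarrow\quad i\ge2\ \text{ and }\ f(y_{i-1})-f^\star\le\eta/2. \tag{9}
$$
Suppose that $\|h(y_i)\|>\varepsilon$. Since $h$ is affine and $\sum_jw_{ij}\ge1$, we have $\sum_jw_{ij}\xi_j>M\varepsilon\ge2JT$. Thus $w_{ij}\xi_j>2T$ for some $j$. Put $k=j-i+1$, so that $1\le k\le k_j$.

If $k=k_j$, Proposition 1 gives $w_{ij}=T^{1-\ell_j/2}$. Then (6) gives $w_{ij}\xi_j\le\sqrt3\,T$, a contradiction. Hence $k<k_j\le j$, which implies $i\ge2$. Using (5) and $j-k=i-1$, we get
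$$
w_{i-1,j}T^{-\ell_j}\xi_j^2=(w_{ij}\xi_j)^2\,T^{-2-\ell_{i-1}}>4T^{-\ell_{i-1}} .
$$
On the other hand, Proposition 1 and $T\ge2$ give
$$\sum_tw_{i-1,t}T^{-\ell_t}\le\sum_{t\ge i-1}T^{-\ell_t}\le2T^{-\ell_{i-1}}.$$
The fraction in (8) is therefore negative for the index $i-1$, and (9) follows.

By (9), $\|h(y_1)\|\le\varepsilon$. Step 3 thus ends with an index $i$ such that $\|h(y_i)\|\le\varepsilon$, and either $i=J$ or $\|h(y_{i+1})\|>\varepsilon$. In the first case $y_J=z_J$, and (6) gives $f(y_J)-f^\star\le\eta/2+T^{-\ell_J}\le\eta$. In the second case (9) applies. In both cases $y_i\in X$ is an $(\eta,\varepsilon)$-solution.

The bisection tree has $J$ leaves and depth $\lceil\log_2J\rceil$. The runs need $JM$ rounds, plus one for $h(0)$, and each $h(y_c)$ is a linear combination of values already computed. Stability follows from Proposition 3. □

*Proof of Corollary 1* The first assertion follows from the two theorems with $\eta=\varepsilon$. For the second, put $\Lambda=\log(1/\varepsilon)$. Theorem 2 with $J=\lceil\Lambda\rceil$ gives $O(\varepsilon^{-1}\Lambda^2)$ rounds and $\log_2\Lambda+O(1)$ tests.

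Conversely, suppose that $B$ tests and $\varepsilon^{-1}\Lambda^c$ rounds suffice, and let $J=2^B$. Either $J+2>\Lambda/\log27$, or Theorem 1 applies and gives $\exp(\Lambda/(J+2))\le576\Lambda^{c+1/2}$. In both cases $J=\Omega(\Lambda/\log\Lambda)$, so $B\ge(1-o(1))\log_2\Lambda$. □

We add two remarks.

(i) The hard problems do have optimal multipliers. On a closed cell the multiplier is $d/p$. The difficulty comes from the absence of a uniform bound on it.

(ii) The term $L/\eta$ in Theorem 2 can be removed by using proximal steps. In Algorithm 1, let $x^{k+1}$ minimize $f(x)+(\mu^k+\rho h(x^k))^TAx+\frac\rho2\|x-x^k\|^2$ over $X$. The proof of (6) then applies with $\nabla f(x^{k+1})$ in place of $\nabla f(x^k)$ and with $0$ in place of $L$. For fixed $J$, the bound (4) is therefore tight up to a constant factor throughout the range of Theorem 1.

## 6 A distributed version with few runs

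Both algorithms fit the communication scheme of [5, Section 6]. At each iteration, process $\nu$ obtains its block of the gradient, projects onto $X_\nu$, and broadcasts $A_{*(\nu)}x_{(\nu)}^{k+1}$. Every process can then update its own copy of $\mu$. Averages are formed blockwise. Since $h(z)=\mu^M/(\rho M)$, the tests need no further communication.

For large $J$, executing all the runs is wasteful. The following variant executes a run only when it is needed.

**Proposition 4** *Let $L\ge1$, $\eta,\varepsilon\in(0,1]$, $G=\lceil\log_2(2/\eta)\rceil$ and $B=\lceil\log_2(G+1)\rceil$. An $(\eta,\varepsilon)$-solution of any problem in $\mathcal F_L$ can be computed with at most $2B$ binary tests on the constraint violation and at most $B+1$ runs of Algorithm 1, each of length $M=\lceil\max\{L/\eta,6/\varepsilon\}\rceil$.*

*Proof* For $0\le j\le G$, let $z_j$ be the output for $\rho=2M\,2^{-j}$, and let $\xi_j=M\|h(z_j)\|$. By (6), $\xi_j^2\le3\cdot2^j$, so $\xi_0<2$. Bisection finds an index $i$ with $\xi_i\le2$ such that either $i=G$ or $\xi_{i+1}>2$. This takes at most $B$ tests and $B$ runs, plus one run if $i=0$.

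If $i=G$, then $z_G$ is an $(\eta,\varepsilon)$-solution by (6). Otherwise, at most $B$ further tests find $t\in\{0,\dots,G\}$ with $2^{t+1}<\xi_{i+1}\le2^{t+2}$. Put $w=2^{-t}$ and $y=(z_i+wz_{i+1})/(1+w)\in X$. Then $M\|h(y)\|\le\xi_i+w\xi_{i+1}\le6$. Since $w\xi_{i+1}^2>4$, (6) also gives
$$
(1+w)\Big(f(y)-f^\star-\frac\eta2\Big)\le2^{-i}\Big(1+\frac w2-\frac{w\xi_{i+1}^2}2\Big)<0 .\qquad\square
$$

For $\eta=\varepsilon$ and fixed $L$, this amounts to $O(\varepsilon^{-1}\log\log(1/\varepsilon))$ gradient projection steps, with no evaluation of $f$.

## 7 Conclusions and directions for future research

Multiplier-free guarantees of the kind proved in [5] can be obtained in nearly $\varepsilon^{-1}$ iterations, with one gradient projection step per iteration and threshold tests on the violation. For methods as in Definition 2 on the class $\mathcal F_L$, tests are indispensable for this speed, and the recursion (3) gives the exact exponent for every fixed number of them.

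Two questions remain open. Our lower bound on sets of bounded diameter requires stability, and we do not know whether a method that deliberately projects distant points can do better there. We also do not know whether the factor $\log\log(1/\varepsilon)$ in Section 6 can be removed when the tests see only the constraint violation.

## A The bound $\ell_r<r+2$

Put $c_r=\ell_r-r$. By Proposition 1 this sequence is increasing, and $c_4=\frac{54}{35}\in(1.5,1.55)$. Let $r\ge5$. In (3) we use $\ell_{r-t}\le r-t+c_{r-1}$, together with
$$\sum_{t=1}^{k-1}2^{k-t}=2^k-2,\qquad \sum_{t=1}^{k-1}t\,2^{k-t}=2^{k+1}-2k-2.$$
This gives
$$
c_r-c_{r-1}\le\max_{1\le k\le r}\frac{2k-r-c_{r-1}}{2^k-1}\le\max_{1\le k\le r}\frac{2k-r-\frac32}{2^k-1}.
$$
The last numerator is positive only if $k\ge4$, and then $2^k-1\ge\frac{15}{16}2^k$. For all real $y$ we have $2y\,2^{-y}\le2/(e\log2)<1.1$. Taking $y=k-\frac r2-\frac34$, we obtain
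$$c_r-c_{r-1}\le1.1\cdot\tfrac{16}{15}\cdot2^{-r/2-3/4}<0.7\cdot2^{-r/2}.$$
These bounds sum to less than $0.43$ over $r\ge5$. Hence $c_r<1.98$ for every $r$.
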